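# How many scatter matrices does invariant co-ordinate selection need?

Claude

*Autonomous unpublished manuscript*

**Summary.** Invariant co-ordinate selection leaves co-ordinates undetermined when its roots are tied. Symmetry forces some ties, and we ask whether a good choice of scatter matrices can avoid the others. We consider distributions on $\mathbb R^p$, $p\ge2$, that are not too concentrated on any affine subspace. A random scatter functional is constructed which, at any given distribution, almost surely has only the forced ties. This identifies the distributions at which all scatter functionals are proportional and corrects a conjecture of Tyler, Critchley, Dümbgen and Oja. No fixed finite family of continuous scatter functionals does as well. Every such family leaves $b(p)$ dimensions unresolved at some normal mixture without affine symmetry, where $b(p)$ is the largest integer up to $p$ of the form $2\ell^a$ with $\ell$ prime and $a\ge0$. This bound is sharp. The least number of continuous scatter functionals that are never all proportional at a distribution without symmetry is infinite if $p=2\ell^a$, three if $p=4\ell^a$ with $\ell$ odd and $a\ge1$, and two otherwise. For samples of size $n$, a list of $\lfloor np/2\rfloor+1$ continuous pairs can supply a full co-ordinate system for every data set without symmetry. More than $p(n-6)/6$ are needed when $n\ge3p+6$ is a multiple of 3.

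*Keywords*: Affine invariance; Borsuk–Ulam theorem; Independent components analysis; Mixture models; Multivariate scatter; Symmetry group

## 1. Introduction

At an elliptical distribution all affine equivariant scatter matrices are proportional, so a disagreement between two of them is evidence of some other structure. Tyler *et al.* (2009) developed this observation into invariant co-ordinate selection (ICS). Given scatter matrices $V_1$ and $V_2$, the method solves
$$V_2h_j=\rho_jV_1h_j,\qquad j=1,\dots,p,\tag{1}$$
and displays the variables $h_j'Y$. Their theorems on invariant co-ordinates, on Fisher's discriminant subspace and on independent components all carry a proviso about ties among the roots $\rho_j$. Where the roots are tied, the co-ordinates are arbitrary.

A symmetry of the distribution can force a tie for every choice of $V_1$ and $V_2$. Other ties are accidents of the chosen pair, and it is natural to hope that a better pair, or a short list of pairs, would have none. Tyler *et al.* (2009) raised this matter in several forms. Their remark 1 conjectures a description of the distributions at which all scatter matrices agree. They doubted that one pair could be best in all situations, and they proposed letting the data choose from a large class. In the discussion of their paper, Dawid asked why the method should stop at two scatter matrices.

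We answer these questions for continuous scatter functionals in every dimension $p\ge2$, on a class of distributions that contains all those with a density. The collection of all such functionals is limited only by symmetry, but every finite subcollection has further limits. Their exact extent depends on the arithmetic of $p$. For example, in dimension 3 one pair has unequal roots at every distribution without symmetry. In dimension 4 no finite family achieves this, and in dimension 12 it takes exactly three scatter matrices. Apart from equivariance, the lower bounds use only continuity, so they also apply to scatter matrices that have yet to be proposed.

Section 2 fixes the setting. Section 3 determines what scatter matrices can reveal collectively, Section 4 treats finite families and Section 5 treats samples of a given size. Examples follow in Section 6. Section 7 describes earlier work, including the topological results on which we build. The proofs are in Appendix A.

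## 2. Scatter matrices and symmetry

### 2.1. Standardization

A *scatter functional* assigns a positive definite matrix $V(F)$ to each distribution in an affinely invariant class, in such a way that $V(F_{AY+b})\propto AV(F_Y)A'$ for non-singular $A$. Write $\mathcal S_p$ for the symmetric matrices of order $p$, with the Frobenius inner product, and $\mathcal S_p^0$ for those of trace 0. The orthogonal group $O(p)$ acts on matrices by $C\mapsto QCQ'$. It acts on distributions by $F\mapsto QF$, where $QF_Y=F_{QY}$.

Let $\mathcal F$ be the class of distributions for which
$$F(A)<\frac{\dim(A)+2}{p+2}\qquad\text{for every proper affine subspace }A.\tag{2}$$
It contains every distribution with a density, and the empirical distribution of any $n>p$ points in general position. The class is weakly open. On it, the $M$-functionals of location and scatter $(\mu_0,V_0)$ derived from the $t_2$-distribution are uniquely defined, affine equivariant and weakly continuous (Kent and Tyler, 1991; Dudley *et al.*, 2009).

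Let $F^\circ$ be the distribution of $V_0^{-1/2}(Y-\mu_0)$, and call $F$ *standardized* if $F=F^\circ$. An affine transformation of $F$ changes $F^\circ$ by an orthogonal one. Hence, if $T$ is a continuous $O(p)$-equivariant map from standardized distributions to $\mathcal S_p$, then
$$V_T(F)=V_0(F)^{1/2}\exp\{T(F^\circ)\}\,V_0(F)^{1/2}\tag{3}$$
is a weakly continuous scatter functional on $\mathcal F$. The roots of $(V_0,V_T)$ are the exponentials of the eigenvalues of $T(F^\circ)$.

A *symmetry* of $F$ is an affine bijection that preserves $F$. After standardization, the symmetries form the compact group
$$G(F)=\{Q\in O(p):QF^\circ=F^\circ\}.$$
We call $F$ *asymmetric* if its only symmetry is the identity. Let $r(F)$ be the number of summands when $\mathbb R^p$ is decomposed into irreducible $G(F)$-invariant subspaces. Thus $r(F)=1$ if $F$ is elliptical and $r(F)=p$ if $F$ is asymmetric.

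### 2.2. Families of scatter functionals

*Definition 1.* The *unresolved dimension* of a family $V_1,\dots,V_m$ at $F$ is the largest dimension of a subspace $L$ for which there are constants $c_i$ with
$$V_i(F)h=c_iV_1(F)h\qquad\text{for all }h\in L\text{ and }i=1,\dots,m.$$
The family is *blind* at $F$ if this dimension is $p$, i.e. if all the $V_i(F)$ are proportional.

For a pair, the unresolved dimension is the largest multiplicity of a root. For a larger family, no comparison between members distinguishes one direction in $L$ from another.

All the functionals that we construct are weakly continuous on $\mathcal F$. The lower bounds in Section 4 need only the following weaker property.

*Condition 1.* Each functional is defined at all finite mixtures of non-singular normal distributions. For any fixed components, it is a continuous function of the mixing weights on the closed simplex.

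Condition 1 holds for the covariance matrix, for the fourth-moment matrix $\mathcal K$ of Tyler *et al.* (2009) and for every weakly continuous scatter functional on $\mathcal F$. It need not hold for functionals that can jump between competing optima, such as the minimum covariance determinant.

## 3. What scatter matrices can reveal

Put $\tilde Y=Y/(1+\|Y\|^2)^{1/2}$. Let $\phi_1(F),\phi_2(F),\dots$ list all finite products of mixed moments of $\tilde Y$, including the constant 1, and let $d_j$ be the total degree of $\phi_j$. Draw $A_1,A_2,\dots$ independently and uniformly from the unit ball of $\mathcal S_p$, and define
$$T(F)=\sum_{j\ge1}\frac{2^{-j}}{1+d_j}\int_{O(p)}\phi_j(Q'F)\,QA_jQ'\,\mathrm dQ,\tag{4}$$
where $\mathrm dQ$ is the Haar probability measure. Every realization of $T$ is equivariant, weakly continuous and bounded in norm by 1. Write $V_*$ for the scatter functional that it defines through equation (3). This functional requires no moments and lies between $\mathrm e^{-1}V_0$ and $\mathrm eV_0$. By weak continuity, its sample version is strongly consistent.

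*Theorem 1.* Let $F\in\mathcal F$.

(a) Any two scatter functionals that are defined at $F$ have at most $r(F)$ distinct roots there.

(b) With probability 1, the pair $(V_0,V_*)$ has exactly $r(F)$ distinct roots at $F$, and each eigenspace of $T(F^\circ)$ is irreducible under $G(F)$.

Theorem 1 describes ICS without reference to a model. With a generic second scatter matrix, the method decomposes the space into irreducible parts under the symmetry group of the distribution.

*Corollary 1.* Let $F\in\mathcal F$ and $p\ge2$. All scatter functionals are proportional at $F$ if and only if $G(F)$ is irreducible. In that case all affine equivariant location functionals also agree at $F$.

*Remark 1.* Tyler *et al.* (2009) conjectured that this happens only for affine images of distributions that are exchangeable and symmetric in each component. Those distributions are centrally symmetric. An equal mixture of the distributions $N(x_i,I)$, with $x_0,\dots,x_p$ the vertices of a regular simplex, is not centrally symmetric, but its symmetry group is irreducible. The conjecture is therefore false for every $p\ge2$, and corollary 1 gives the correct class within $\mathcal F$.

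The exceptional event in theorem 1 depends on $F$. We next show that this dependence cannot be removed.

## 4. Finite families of scatter matrices

### 4.1. Independent components models

*Theorem 2.* Let $p\ge2$ and let $V_1,\dots,V_m$ satisfy condition 1. Then the family is blind at some finite normal mixture $F$ that has independent, symmetric, non-normal components and satisfies $r(F)\ge2$.

So in no dimension does a finite family of this kind detect everything that another scatter matrix could detect. The distribution in theorem 2 does, however, retain some symmetry. The more demanding test concerns asymmetric distributions, where theorem 1 shows that all $p$ co-ordinates are available.

### 4.2. Distributions without symmetry

Define
$$b(p)=\max\{2\ell^a\le p:\ \ell\text{ prime},\ a\ge0\}.$$
The powers of 2 show that $b(p)>p/2$. Known bounds on gaps between primes give $p-b(p)=O(p^{0.525})$ (Baker *et al.*, 2001).

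*Theorem 3.* Let $p\ge2$.

(a) Let $V_1,\dots,V_m$ satisfy condition 1 and let $\Delta>0$. There is an asymmetric finite mixture $\sum_i\alpha_iN(x_i,I)$, with centres at least $\Delta$ apart, at which the unresolved dimension is at least $b(p)$. There is also such a mixture at which no pair from the family has more distinct roots than there are 1s in the binary expansion of $p$.

(b) There is a family of at most $1+2\{p-b(p)\}$ weakly continuous scatter functionals on $\mathcal F$ whose unresolved dimension is at most $b(p)$ at every asymmetric $F\in\mathcal F$.

Thus $b(p)$ is exactly the best worst-case unresolved dimension of a finite continuous family. Neither more scatter matrices nor better separated groups can reduce it.

Now let $m(p)$ be the smallest size of a family of weakly continuous scatter functionals on $\mathcal F$ that is blind at no asymmetric member of $\mathcal F$. Put $m(p)=\infty$ if there is no such finite family.

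*Theorem 4.* For $p\ge2$,
$$m(p)=\begin{cases}\infty&\text{if }p=2\ell^a\text{ with }\ell\text{ prime and }a\ge0,\\[2pt] 3&\text{if }p=4\ell^a\text{ with }\ell\text{ an odd prime and }a\ge1,\\[2pt] 2&\text{otherwise.}\end{cases}$$
The lower bounds hold under condition 1 alone, with blindness occurring at mixtures of the kind in theorem 3(a).

This gives one precise answer to Dawid's question. For the purpose of never being blind at an asymmetric distribution, a third scatter matrix succeeds where every pair fails in dimensions $12,20,28,36,44,\dots$. A fourth never succeeds where every triple fails.

## 5. Invariant co-ordinate systems for samples

When the sample size is fixed, finitely many pairs do suffice, even to provide a full co-ordinate system. We determine the order of magnitude of the number that is needed.

Let $\mathcal X_n$ be the set of $n\times p$ data matrices whose empirical distributions are asymmetric members of $\mathcal F$.

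*Definition 2.* A *co-ordinate rule* has as its domain an open subset of $\mathcal X_n$ that is invariant under affine transformations and under reordering of the observations. On this domain it continuously assigns an ordered set of linearly independent lines $\mathbb Rh_1,\dots,\mathbb Rh_p$. The lines are unchanged by reordering, and are multiplied by $(A')^{-1}$ when each observation $y$ is replaced by $Ay+b$.

Two scatter statistics that are continuous on $\mathcal X_n$ define a co-ordinate rule on the set where their roots are distinct. Definition 2 also covers methods that do not use scatter matrices, wherever their axes are unique, ordered and continuous.

*Theorem 5.* Let $p\ge2$.

(a) Suppose that $n\ge3p+6$ is a multiple of 3. If the domains of $N$ co-ordinate rules cover $\mathcal X_n$, then
$$N\ge\frac{p(n-6)}6+1.$$

(b) For any $n$, take $N>np/2$ independent copies of $V_*$. With probability 1, simultaneously for all data sets in $\mathcal X_n$, at least one of the $N$ pairs $(V_0,V_*)$ has $p$ distinct roots.

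The proposal to choose a pair by the observed separation of its roots can therefore be made to succeed on all of $\mathcal X_n$. The list of candidate pairs must then be comparable in length to the number of entries in the data matrix.

## 6. Discussion and examples

### 6.1. Two standard models

Suppose that $F\in\mathcal F$ is an affine image of independent symmetric components, no two of which have the same distribution up to scale. At most one component is then normal. By the Darmois–Skitovich theorem (Kagan *et al.*, 1973), the only symmetries are changes of sign of the components. Hence $r(F)=p$, and $(V_0,V_*)$ almost surely satisfies the distinct-roots assumption in theorem 5 of Tyler *et al.* (2009).

Next let $F$ be a finite normal mixture with a common covariance matrix, whose centres span $q<p$ dimensions. We may take $F$ to be standardized, with its centres in the first $q$ co-ordinates, and invariant under $O(p-q)$ acting on the complementary space $L$. Then $L$ lies in one eigenspace of $T(F)$. Every symmetry permutes the centres and so preserves $L$. By theorem 1, that eigenspace almost surely equals $L$, and the remaining eigenvectors span Fisher's subspace.

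### 6.2. Some numerical values

| $p$ | 2 | 3 | 4 | 5 | 6 | 8 | 9 | 10 | 12 | 13 | 20 | 24 | 30 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $b(p)$ | 2 | 2 | 4 | 4 | 6 | 8 | 8 | 10 | 10 | 10 | 18 | 22 | 26 |
| $m(p)$ | $\infty$ | 2 | $\infty$ | 2 | $\infty$ | $\infty$ | 2 | $\infty$ | 3 | 2 | 3 | 2 | 2 |

The first even dimension in which a pair suffices is 24. For samples with $n=150$ and $p=4$, the size of Fisher's iris data, theorem 5 shows that at least 97 continuous pairs are needed to cover $\mathcal X_n$ and that 301 are enough.

These are worst-case statements. They are compatible with the finding of Becquart *et al.* (2024) that failures of ICS to recover Fisher's subspace appear to be rare. Theorem 1 shows that unforced ties are exceptional for a random functional, whereas theorem 3 shows that no finite continuous design eliminates them.

## 7. Concluding remarks

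### 7.1. Relationship to earlier work

Topological obstructions to the continuity of statistical procedures were studied by Ellis (2013). Dym *et al.* (2024) proved that point clouds have no continuous canonical form under several groups, and they used weighted averages over the group as a remedy. Equation (4) is an average of a similar kind. The argument for theorem 5(a) is the cup product method that Smale (1987) applied to root finding. The dimension count in theorem 5(b) resembles those used for generic invariants by Dym and Gortler (2022).

The closest relative of theorems 3 and 4 is a question from convex geometry: must a continuous field of quadratic forms on the $p$-dimensional subspaces of a large space be round somewhere? Dol'nikov and Karasev (2011) gave a positive answer for $p=2\ell^a$, and our lower bound in that case uses the same mechanism. The negative answer for odd $p$ (Burago *et al.*, 2010) rests on equivariant maps of degree 0, which go back to Conner and Montgomery (1962) and Hsiang and Hsiang (1967). For symmetric groups, such maps were constructed by Avvakumov and Kudrya (2021) and Avvakumov *et al.* (2023). Lemmas 4 and 5 below adapt their idea, with Euler characteristics of orbits replacing numbers of points.

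To our knowledge, the statistical results are new. So are the treatment of the remaining even dimensions, including the value 3, and the sharpness of $b(p)$.

### 7.2. Limitations and open problems

The functionals in theorems 3(b) and 4 come from existence proofs, and we do not claim that expression (4) is cheap to compute. The proof of theorem 3(a) gives no bound on the number of groups in the mixture. It would be useful to have such a bound, an explicit pair for $p=3$, and the exact constant in theorem 5, which lies between $\frac16$ and $\frac12$.

## Appendix A: Proofs

We write $S(U)$ for the unit sphere of an orthogonal representation $U$, and equivariant maps are understood to be continuous. In the lower bounds we scale each $V_i$ to have determinant 1, so that $V_i(QF)=QV_i(F)Q'$ for orthogonal $Q$. We also use the identifiability of finite normal mixtures (Yakowitz and Spragins, 1968).

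### A.1. Proof of theorem 1 and corollary 1

We may assume that $F$ is standardized. Put $G=G(F)$ and let $\mathcal C$ be the space of symmetric matrices that commute with $G$. For any scatter functional $V$ and any $Q\in G$ we have $V(F)\propto QV(F)Q'$, and determinants show that equality holds. The eigenspaces of $V_1(F)^{-1}V_2(F)$ are therefore $G$-invariant, and their direct sum is $\mathbb R^p$. There are at most $r(F)$ of them, with equality exactly when each is irreducible. This proves part (a).

Write equation (4) as $T(F)=\sum_jL_j(A_j)$, where each $L_j$ is a linear map from $\mathcal S_p$ into $\mathcal C$. We claim that their ranges span $\mathcal C$. If $C\in\mathcal C$ is orthogonal to all the ranges, then
$$\int\phi_j(Q'F)\,Q'CQ\,\mathrm dQ=0\qquad\text{for all }j.$$
Because $C$ commutes with $G$, the map $Q'F\mapsto Q'CQ$ is a well-defined continuous function on the compact orbit of $F$. The linear span of the $\phi_j$ is an algebra containing the constants. It separates distributions, since the bounded vector $\tilde Y$ is determined in law by its moments. The Stone–Weierstrass theorem gives $\int\|Q'CQ\|^2\,\mathrm dQ=0$, so $C=0$.

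Finitely many of the ranges already span $\mathcal C$. The corresponding partial sum has a density on $\mathcal C$ and is independent of the remainder. Hence $T(F)$ has a density on $\mathcal C$.

The number of distinct eigenvalues of $C\in\mathcal C$ is the dimension of the span of $I,C,\dots,C^{p-1}$. It therefore takes its maximum outside a proper algebraic subset of $\mathcal C$. The maximum is $r(F)$, as is seen by assigning different scalars to the summands of an orthogonal irreducible decomposition. This proves part (b).

The first assertion of corollary 1 follows from parts (a) and (b). For the second, the value of a location functional at $F$ is fixed by $G$, and an irreducible group in dimension $p\ge2$ fixes only 0.

### A.2. Proof of theorem 2

We use the Borsuk–Ulam theorem in the following form (Dold, 1983). If a non-trivial cyclic group acts freely on $S(U_1)$ and $S(U_2)$, and $\dim U_1>\dim U_2$, then every equivariant map $S(U_1)\to U_2$ has a zero.

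Choose a prime $\ell$ dividing $p$ and split the co-ordinates into $\ell$ equal blocks. For distinct $a_0,\dots,a_m\in(0,1)$, put
$$\nu_j=\tfrac12N(a_j,1-a_j^2)+\tfrac12N(-a_j,1-a_j^2).$$
Let $U_1$ be the space of $\ell\times m$ matrices with zero column sums. For $x\in S(U_1)$ and a small fixed $\varepsilon>0$, let $F_x$ have independent components, those in block $c$ having distribution
$$\frac1{m+1}\sum_{j=0}^m\nu_j+\varepsilon\sum_{j=1}^mx_{cj}(\nu_j-\nu_0).$$
By sign changes and permutations within blocks, $V_i(F_x)$ is diagonal, with a constant value $v_{ci}$ on block $c$.

Form the matrix with entries $\log(v_{ci}/v_{c1})$, $i=2,\dots,m$, and centre its columns. This maps $S(U_1)$ into the space $U_2$ of $\ell\times(m-1)$ matrices with zero column sums. The map is continuous by condition 1. It is equivariant under cyclic shifts of the rows, which act freely on both spheres because $\ell$ is prime. It therefore has a zero $x$, and the family is blind at $F_x$.

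The components of $F_x$ are non-normal, with mean 0 and variance 1. By the Darmois–Skitovich theorem, every symmetry is a signed permutation. Since $x\ne0$, the components are not all identically distributed. The co-ordinates sharing one marginal distribution span a proper invariant subspace, so $r(F_x)\ge2$.

### A.3. Proof of the lower bounds in theorems 3 and 4

Let $X$ be an $n\times p$ matrix with distinct rows, and suppose that the column space $E(X)$ of $(\mathbf1,X)$ has dimension $p+1$. The affine maps that permute the rows correspond one to one to the permutation matrices $\Pi$ that preserve $E(X)$, i.e. to those with
$$\operatorname{rank}(\mathbf1,X,\Pi X)\le p+1.\tag{5}$$

*Lemma 1.* If $n\ge p+2$, almost every $X$ satisfies condition (5) only for $\Pi=I$.

*Proof.* For fixed $\Pi$ the condition is algebraic, so it holds either on a null set or everywhere. In the second case $\Pi$ preserves every $p$-dimensional subspace of $\mathbf1^\perp$. As $p<n-1$, it preserves every line in $\mathbf1^\perp$ and is scalar there. Applying it to the differences of co-ordinate vectors gives $\Pi=I$, since $n\ge3$. ∎

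For a finite group $K$, let $EK$ be the infinite join of copies of $K$. Its points are formal convex combinations $\sum_jt_jg_j$ with finitely many non-zero weights, where $g_j$ belongs to the $j$th copy. With the weak topology it is a contractible complex on which $K$ acts freely.

*Lemma 2.* Let $K\subset O(p)$ be finite and let $\Delta>0$. There are asymmetric mixtures $F_e$, $e\in EK$, of the kind in theorem 3(a), such that $F_{ge}=gF_e$ and $e\mapsto V(F_e)$ is continuous for every $V$ satisfying condition 1.

*Proof.* Choose $x_1,x_2,\dots$ independently, with $x_i$ uniform on the shell $2i\Delta<\|x\|<(2i+1)\Delta$. Split them into consecutive sets $X_1,X_2,\dots$ of $p+2$ points. Every finite union $\bigcup_{j\in J}g_jX_j$ with $g_j\in K$ consists of points at least $\Delta$ apart, and has an absolutely continuous joint law. There are countably many such unions. By lemma 1 we can fix the points so that every non-empty one spans $\mathbb R^p$ affinely and has no non-trivial affine symmetry.

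Let $H_j$ be the equal mixture of $N(x,I)$ over $x\in X_j$. For $e=\sum t_jg_j$, put $F_e=\sum t_j\,g_jH_j$. A symmetry of $F_e$ permutes its centres and so is the identity. Condition 1 gives continuity on every simplex of $EK$, and hence on $EK$. ∎

The deep result that we need is the generalized Sullivan conjecture, proved by Carlsson (1991) and Lannes (1992). It states that, for a finite $\ell$-group $P$ and a finite $P$-complex $S$ with fixed set $S^P$, the natural map
$$(S^P)^\wedge_\ell\longrightarrow\operatorname{Map}_P(EP,S^\wedge_\ell)\tag{6}$$
is a weak homotopy equivalence. Here $\operatorname{Map}_P$ denotes the space of equivariant maps. The Bousfield–Kan completion $S\to S^\wedge_\ell$ is functorial and preserves the set of path components.

*Lemma 3.* Let $P$ be a normal $\ell$-subgroup of a finite group $K$. If there is a $K$-equivariant map $EK\to S(U)$, then $S(U)^P$ is non-empty and has a path component that is preserved by $K$.

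*Proof.* Use $EK$ as the model of $EP$ in expression (6), with $S=S(U)$. Then $K/P$ acts on both sides, and the map respects these actions. The given map, followed by completion, is a point of the right-hand side that is fixed by $K/P$. Its component corresponds to a preserved component of $S(U)^P$. ∎

For $d=1$ or $d=2\ell^a$, we define a group $P_d\subset O(d)$ of prime power order. If $d$ is a power of 2, including $d=1$, let $P_d$ be the 2-group generated by the sign changes and the cyclic shift of the co-ordinates. Otherwise $\ell$ is odd, and we split $\mathbb R^d$ into $\ell^a$ planes. Let $P_d$ then be the $\ell$-group generated by the separate rotations of these planes through $2\pi/\ell$ and by their cyclic shift. In both cases $P_d$ fixes no non-zero vector, and the only symmetric matrices commuting with it are scalar.

*Proof of theorem 3(a).* Let $P\subset O(p)$ have prime power order, and apply lemma 2 with $K=P$. Project $(V_1(F_e),\dots,V_m(F_e))$ onto the orthogonal complement $U$ of the $P$-fixed subspace of $\mathcal S_p^m$. If the projection never vanished, it would give an equivariant map $EP\to S(U)$. Lemma 3 excludes this because $S(U)^P$ is empty. Hence, for some $e$, every $V_i(F_e)$ commutes with $P$.

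First take $P=P_{b(p)}$, acting on the first $b(p)$ co-ordinates. Each $V_i(F_e)$ is then block diagonal with a scalar leading block of order $b(p)$. This proves the first assertion. Next write $p=d_1+\dots+d_s$ as a sum of distinct powers of 2, and take $P=P_{d_1}\times\dots\times P_{d_s}$. Each $V_i(F_e)$ is block diagonal with $s$ scalar blocks, which proves the second assertion. ∎

In particular, $m(p)=\infty$ when $p=2\ell^a$. Clearly $m(p)\ge2$ in every dimension.

Now let $p=4\ell^a$ and $d=p/2$. Put $P=P_d\times P_d$, and let $K$ be generated by $P$ and the exchange of the two blocks. Suppose that a pair $V_1,V_2$ is blind at none of the mixtures $F_e$, $e\in EK$. The normalized traceless part of $V_1^{-1/2}V_2V_1^{-1/2}$ then gives an equivariant map $EK\to S(\mathcal S_p^0)$. The $P$-fixed set of this sphere consists of the two points
$$\pm p^{-1/2}\operatorname{diag}(I_d,-I_d),$$
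and the exchange of blocks interchanges them. This contradicts lemma 3, so $m(p)\ge3$.

### A.4. Equivariant maps of degree 0

Call an $O(p)$-orbit in $S(U)$ *movable* if it carries an equivariant unit vector field that is tangent to the sphere and normal to the orbit. Write $\chi$ for the Euler characteristic.

*Lemma 4.* Let $O_1,\dots,O_s$ be distinct orbits in $S(U)$. Let $\epsilon_i=\pm1$, where $\epsilon_i=+1$ is allowed only if $O_i$ is movable. Then $S(U)$ has an equivariant self-map of degree $1+\sum_i\epsilon_i\chi(O_i)$.

*Proof.* Take disjoint invariant tubular neighbourhoods of the orbits, identified with discs in their normal bundles. On the $i$th, let $v$ be the vertical vector field $w\mapsto J_iw$. Here $J_i$ is the identity if $\epsilon_i=-1$, and it reverses only the distinguished normal direction if $\epsilon_i=+1$. Let $\beta:S(U)\to[0,1]$ be smooth and invariant, supported in these neighbourhoods and equal to 1 near the orbits. On the shell $\{\rho x:1\le\rho\le2,\ x\in S(U)\}$, define the equivariant vector field
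$$\Xi(\rho x)=\{1-2(\rho-1)\beta(x)\}x+\beta(x)v(x).$$

The zeros of $\Xi$ form the manifolds $\frac32O_i$. On the normal space of such a manifold, the derivative of $\Xi$ is $\operatorname{diag}(-2,\frac23J_i)$, whose determinant has sign $\epsilon_i$. Perturb $\Xi$ near that manifold by a small tangent field with non-degenerate zeros. By the Poincaré–Hopf theorem, the resulting zeros have total index $\epsilon_i\chi(O_i)$.

On the inner sphere $\Xi$ points outwards, so $\Xi/\|\Xi\|$ has degree 1 there. Its degree on the outer sphere exceeds this by the total index in the shell. Hence $x\mapsto\Xi(2x)/\|\Xi(2x)\|$ is the required map. ∎

*Lemma 5.* Suppose that $p\ge3$ is not of the form $2\ell^a$. Put $U_p=\mathcal S_p^0\oplus\mathcal S_p^0$ if $p=4\ell^a$ for an odd prime $\ell$, and $U_p=\mathcal S_p^0$ otherwise. Then $S(U_p)$ has an equivariant self-map of degree 0.

*Proof.* If $p$ is odd, take the orbit of a matrix whose eigenvalues have multiplicities 1 and $p-1$. It is a real projective space of even dimension, so $\chi=1$. Lemma 4 gives degree $1-1=0$.

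Let $p=2k$. Consider the orbit of a matrix whose distinct eigenvalues have multiplicities $2k_1,\dots,2k_t$. It is the manifold of ordered orthogonal decompositions of $\mathbb R^p$ with these dimensions. Its Euler characteristic is the number of fixed points of the torus $SO(2)^k$, and the fixed decompositions are those made up of the $k$ co-ordinate planes. Hence
$$\chi=\frac{k!}{k_1!\cdots k_t!}.\tag{7}$$
Let $\sigma_\ell$ denote the sum of digits in base $\ell$. By Legendre's formula, the exponent of a prime $\ell$ in expression (7) is
$$\frac{\sigma_\ell(k_1)+\dots+\sigma_\ell(k_t)-\sigma_\ell(k)}{\ell-1}.\tag{8}$$
Our assumption on $p$ gives $\sigma_\ell(k)\ge2$ for every prime $\ell$.

Suppose first that $U_p$ has two summands. For each orbit $O\subset S(\mathcal S_p^0)$ with $t=2$ and each $0<\theta<\pi/2$, the set
$$\{(A\cos\theta,A\sin\theta):A\in O\}$$
is an orbit diffeomorphic to $O$. Differentiation in $\theta$ shows that it is movable. Lemma 4 therefore realizes the degree $1+z$ for any integer combination $z$ of the numbers $\binom kj$, $0<j<k$. For each prime, $k$ can be split into two positive parts without carrying. By expression (8), these binomial coefficients have greatest common divisor 1, and so degree 0 occurs.

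In the remaining case, $k$ is neither a prime power nor twice one. For each triple $(k_1,k_2,k_3)$ of positive integers with sum $k$ there are infinitely many orbits with those multiplicities. They are movable, because the three eigenvalues can be varied on a circle while the eigenspaces stay fixed. Let $g$ be the greatest common divisor of the numbers (7) with $t=3$.

If $\sigma_\ell(k)\ge3$, a split into three parts without carrying shows that $\ell$ does not divide $g$. If $\sigma_\ell(k)=2$, then $k=\ell^i+\ell^j$ with $i>j$. The split into $\ell^j$, $\ell^{i-1}$ and $(\ell-1)\ell^{i-1}$ makes expression (8) equal to 1, so $\ell^2$ does not divide $g$.

Let $\mathcal J$ be the set of the larger parts $\ell^i$, taken over the primes with $\sigma_\ell(k)=2$. For such a prime and $0<c<k$, Lucas's theorem shows that $\binom kc$ is 1 modulo $\ell$ if $c\in\{\ell^i,\ell^j\}$, and is 0 otherwise. All members of $\mathcal J$ exceed $k/2$, so $\ell^j\notin\mathcal J$. It follows that
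$$1-\sum_{c\in\mathcal J}\binom kc\equiv0\pmod g.$$
Apply lemma 4 with one two-eigenvalue orbit, of sign $-1$, for each $c\in\mathcal J$. Cancel the remaining multiple of $g$ with three-eigenvalue orbits of suitable signs. ∎

For example, when $p=24$ the construction gives $1-(495+220+12)+2970-17\times132=0$.

*Lemma 6.* With $p$ and $U_p$ as in lemma 5, every metrizable space $\mathcal Y$ with a free continuous action of $O(p)$ has an equivariant map to $S(U_p)$.

*Proof.* Put $S=S(U_p)$ and let $f$ be the map from lemma 5. By Hopf's degree theorem, $f$ is homotopic to a constant, although not equivariantly. Consider the space of sequences of paths
$$\mathcal Z=\{(\gamma_0,\gamma_1,\dots):\ \gamma_j:[0,1]\to S,\ \ \gamma_j(1)=f(\gamma_{j+1}(0))\}.$$
The group acts on $\mathcal Z$, and evaluation of $\gamma_0(0)$ is an equivariant map $\mathcal Z\to S$.

The space $\mathcal Z$ is the pull-back of the end point fibration $(S^{[0,1]})^{\mathbb N}\to(S\times S)^{\mathbb N}$ along the map $(y_j)_j\mapsto(y_j,f(y_{j+1}))_j$. Pull-backs of a Hurewicz fibration along homotopic maps are homotopy equivalent. If $f$ is replaced by a constant, the pull-back becomes a product of spaces of paths with a fixed end point. Hence $\mathcal Z$ is contractible.

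The projection $\mathcal Y\to\mathcal Y/O(p)$ is a locally trivial principal bundle (Gleason, 1950), and its base is metrizable. A bundle with contractible fibre over a paracompact base has a section (Dold, 1963). A section of the associated bundle with fibre $\mathcal Z$ is an equivariant map $\mathcal Y\to\mathcal Z$. Compose it with evaluation. ∎

### A.5. Proof of the upper bounds in theorems 3 and 4

Give the standardized members of $\mathcal F$ the Prokhorov metric, which is $O(p)$-invariant. Let $\mathcal Y$ be the subset of asymmetric ones, on which $O(p)$ acts freely.

The set $\mathcal Y$ is open. Indeed, suppose that $F_j\to F$ and $Q_jF_j=F_j$ with $Q_j\ne I$. After replacing $Q_j$ by a power, we may assume that $\|Q_j-I\|\ge1$. Any limit point of the $Q_j$ is then a non-trivial symmetry of $F$.

Let $\delta(F)$ be the distance from $F$ to the complement of $\mathcal Y$. Given an equivariant map $T:\mathcal Y\to\mathcal S_p$, replace it by $\delta T/(1+\|T\|)$ and extend it by 0. The result is continuous and equivariant, and has the same eigenspaces on $\mathcal Y$. In view of equation (3), it is therefore enough to construct equivariant maps $T_1,\dots,T_s$ on $\mathcal Y$. At an asymmetric $F$, the unresolved dimension of $V_0,V_{T_1},\dots,V_{T_s}$ is the largest dimension of a joint eigenspace of the matrices $T_i(F^\circ)$.

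If $p$ is not of the form $2\ell^a$, lemma 6 provides traceless maps that never vanish together: two if $p=4\ell^a$, and one otherwise. This completes the proof of theorem 4.

For theorem 3(b), start with the empty list and descend through $d=p,p-1,\dots,b(p)+1$. Suppose that all joint eigenspaces of the current list have dimension at most $d$. Let $\mathcal Y_d$ be the set of $F\in\mathcal Y$ at which one has dimension $d$. Distinct joint eigenspaces are orthogonal and $d>p/2$, so this eigenspace $L(F)$ is unique. Its graph is closed and the Grassmannian is compact. Hence $\mathcal Y_d$ is closed and $L$ is continuous.

Form the space of pairs $(F,B)$, where $F\in\mathcal Y_d$ and the columns of $B$ are an orthonormal basis of $L(F)$, and take its quotient by $O(p)$. The quotient is metrizable, and $O(d)$ acts freely on it by $[F,B]\mapsto[F,BR']$. Since $d$ is not of the form $2\ell^a$, lemma 6 gives at most two equivariant maps $C_i[F,B]\in\mathcal S_d^0$ that never vanish together.

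The matrices $B\,C_i[F,B]\,B'$ do not depend on the choice of $B$, and they define $O(p)$-equivariant maps on $\mathcal Y_d$. Extend these to $\mathcal Y$ by Tietze's theorem, average over $O(p)$ to restore equivariance, and append them to the list. A $d$-dimensional joint eigenspace of the enlarged list would have to be $L(F)$. But one of the new matrices is non-zero and traceless on $L(F)$, and so is not scalar there.

Each step thus lowers the bound by 1 and adds at most two maps. This proves theorem 3(b).

### A.6. Proof of theorem 5

*Part (a).* Write $n=3s$, so that $s\ge p+2$. Let $R$ rotate the first two co-ordinates through $2\pi/3$ and fix the others. Let $X_0$ have as its rows the points $R^cx_j$, for $c=0,1,2$ and $j=1,\dots,s$. Let $\Pi_0$ cycle each triple of rows, so that $\Pi_0X_0=X_0R'$.

We first choose the $x_j$. For almost every choice the rows are distinct, and every selection of one point from each triple is in general position. An affine subspace of dimension $q<p$ then meets at most $q+1$ triples. Its mass is at most $(q+1)/s$, so condition (2) holds.

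For almost every choice, moreover, condition (5) holds at $X_0$ only for powers of $\Pi_0$. To see this, suppose that it holds for some $\Pi$ on a set of positive measure, and hence for all choices of the $x_j$. Identify the vectors that sum to 0 on each triple with $\mathbb C^s$, on which $\Pi_0$ acts as a cube root of unity. Then $\Pi$ preserves every space $E_1\oplus E_2$, where $E_2$ is a complex line in $\mathbb C^s$ and $E_1$ is a $(p-1)$-dimensional space of vectors that are constant on triples, with $\mathbf1\in E_1$.

Intersecting over $E_1$ shows that $\Pi$ preserves $\mathbb R\mathbf1\oplus E_2$, and therefore $E_2$. A real linear map of $\mathbb C^s$, $s\ge2$, that preserves all complex lines is a complex scalar. So $\Pi$ preserves each triple and rotates all of them equally, i.e. it is a power of $\Pi_0$. Fix an $X_0$ with all these properties.

The map $\gamma X=\Pi_0XR$ has order 3 and fixes $X_0$. It reorders the observations and applies $R'$ to each. It preserves the space $\mathcal H$ of $n\times p$ matrices whose columns are orthogonal to $E(X_0)$. Let $\mathcal H_1$ be the orthogonal complement in $\mathcal H$ of the matrices fixed by $\gamma$.

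The trace of $R$ is $p-3$, and the trace of $\Pi_0$ on $E(X_0)^\perp$ is $-(p-2)$. The dimension of $\mathcal H_1$ is therefore the even number
$$D=\tfrac23\{p(n-p-1)+(p-2)(p-3)\}=\tfrac23p(n-6)+4.\tag{9}$$

For sufficiently small $\varepsilon>0$, all the data sets $X_0+\varepsilon Z$ with $Z\in S(\mathcal H_1)$ belong to $\mathcal X_n$. Indeed, they have distinct rows and satisfy condition (2). Since condition (5) is closed, only powers of $\Pi_0$ can give symmetries. If a non-trivial power does, then so does $\Pi_0$, and
$$\Pi_0(X_0+\varepsilon Z)=(X_0+\varepsilon Z)A+\mathbf1b'$$
for some $A$ and $b$. Projection onto $E(X_0)$ gives $A=R'$. Projection onto its complement then gives $\gamma Z=Z$, which is impossible.

The cyclic group generated by $\gamma$ acts freely on $S(\mathcal H_1)$, with quotient a lens space $M$ of dimension $D-1$. Its action on $\mathbb R^p$ through $R'$ defines a vector bundle $\xi$ over $M$. This is the sum of a trivial bundle and an oriented plane bundle. The Euler class of the plane bundle reduces to a generator $e$ of $H^2(M;\mathbb Z/3)$, and $e^j\ne0$ whenever $2j\le D-2$. The first Pontryagin class of $\xi$ reduces to $e^2$; see Milnor and Stasheff (1974) for these classes.

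The domains of the $N$ rules give an open cover of $M$. Over each member of the cover, the rule splits $\xi$ into real line bundles. The first Pontryagin class of a sum of real line bundles is annihilated by 2, so $e^2$ vanishes on each member. A product of $N$ classes, each vanishing on the corresponding member of an open cover, is 0. Hence $e^{2N}=0$, which forces $4N\ge D$. Equation (9) now gives part (a).

*Part (b).* Regard expression (4) as a function $T(X)$ of a data matrix. The map $Y\mapsto\tilde Y$ is 1-Lipschitz and takes values in the unit ball. The factors $1/(1+d_j)$ therefore make every realization of $T(X)$ 1-Lipschitz on $\mathbb R^{np}$.

Fix a standardized $X\in\mathcal X_n$. Here $\mathcal C=\mathcal S_p$, so finitely many of the maps $L_j$ of Appendix A.1 are jointly onto $\mathcal S_p$. By continuity, their joint least singular value is bounded below on a closed ball around $X$. For data matrices in this ball, $T$ consequently has a uniformly bounded density, supported in the unit ball of $\mathcal S_p$.

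In eigenvalue co-ordinates, Lebesgue measure on $\mathcal S_p$ has the Jacobian factor $\prod_{i<j}|\lambda_i-\lambda_j|$. At each data matrix in the ball, the probability that two eigenvalues of $T$ are within $2\varepsilon$ is thus $O(\varepsilon^2)$, uniformly.

Take an $\varepsilon$-net of the ball with $O(\varepsilon^{-np})$ points. If all $N$ copies of $T$ have a tie at some point of the ball, then all have a gap of at most $2\varepsilon$ at one point of the net. By independence, this has probability $O(\varepsilon^{2N-np})$, which tends to 0 with $\varepsilon$. Countably many such balls cover the standardized members of $\mathcal X_n$, and equation (3) completes the proof.
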